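# Hodge-Projected Fluxes and the Convergence of Smoothed Particle Magnetohydrodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a smoothed particle method for ideal magnetohydrodynamics that conserves mass, momentum, energy and the integral of the magnetic field exactly. We prove that it converges at second order to smooth periodic solutions, whatever the strength of the field. Uniform magnetized states are nonlinearly stable for all time, so the method is free of the tensile instability. The construction combines a kernel approximation of the exterior derivative with a Hodge projection on the neighbor graph. It applies to frozen-in forms of every degree, and therefore also to polyconvex elastic solids under tension. The same analysis proves convergence of the widely used nonconservative scheme of Børve, Omang and Trulsen.

**Mathematics Subject Classification:** Primary: 65M75, 76M28, 76W05; Secondary: 58A14, 74B20.

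## 1 Introduction

Smoothed particle hydrodynamics (SPH) [GM77, Luc77] represents a continuum by moving particles and estimates derivatives with a kernel of width $h$. Much of its appeal comes from exact conservation of momentum and energy.

For magnetohydrodynamics (MHD), conservation has been at odds with stability. Phillips and Monaghan [PM85] found that the conservative scheme becomes unstable when the magnetic pressure exceeds the gas pressure. This **tensile instability** also affects stretched solids [SHA95]. Subtracting a large constant stress [PM85] retains conservation of momentum but not of the physical energy. The usual remedy, due to Børve, Omang and Trulsen [BOT01], gives up both. A conservative formulation based on the vector potential was found to be unstable [Pri10]. The review [Pri12] discusses these choices.

Rigorous convergence results concern gases. Oelschläger [Oel91] and Franz and Wendland [FW18] treated quadratic pressure. Gwiazda, Skrzeczkowski and Woźnicki [GSW26] recently reached the pressures $\varrho^\gamma$ with $\gamma\ge2$. More general forces are allowed in [EZLD15], but there $h$ is fixed, and [ZELD16] lists solids among the open cases. We know of no convergence theorem for an SPH discretization of MHD, conservative or not. This leaves the following question: *can a smoothed particle method for MHD conserve momentum and energy exactly and converge at every field strength?*

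We answer it affirmatively for smooth periodic flows. Our starting point is the work of Almeida Gomez and Duque Franco [AD25] on manifold learning. They approximate the exterior derivative in every degree by wedging with an odd, vector-valued kernel divided by the kernel density. They then obtain the codifferential by transposition and the Hodge Laplacian by composition. A magnetic field is a closed form carried by the flow, and so are the minors of the inverse deformation gradient of a solid. We use their wedge formula to define fluxes between particles, and a Laplacian to make these fluxes exactly closed. Our contributions are the following.

- We give a Galilean invariant, exactly conservative scheme for continua with frozen-in closed forms of any degree. Theorem 3.1 proves second-order convergence, and stability of uniform states for all time.
- Theorem 3.2 proves second-order convergence for the force and induction equations of [BOT01], with constant $h$.
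- Proposition 5.1 shows that no local induction law in the usual particle variables is at once consistent, conservative and Galilean invariant. This explains the linear solve in our scheme.

Several ingredients have precedents. For scalar and vector fields, the kernel formula is classical in SPH [Pri12]. Projection of the magnetic field goes back to [BB80] and was tested in SPH in [PM05]. Meshfree fluxes are corrected by global solves in [CWHJ12, TBP20], and approximately for MHD in [Hop16]. The proofs use the relative energy method [Daf16, Oel91], interpolation from graphs as in [BIK14], and Strang's corrected reference solutions [Str64].

Section 2 recalls the continuum equations and fixes the kernels. Section 3 defines the schemes and states the theorems. Section 4 gives examples, Section 5 treats locality, and Section 6 concludes. Appendices A and B contain the convergence proofs.

## 2 Preliminaries

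We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\in\{2,3\}$, and we identify vectors with 1-forms. The closed ball of center $x$ and radius $r$ is $U(x,r)$.

### 2.1 Continua with frozen-in forms

Let $\mathbb V$ be a finite direct sum of spaces $\Lambda^k\mathbb R^d$ with $0\le k\le d$. The wedge product, the interior product $\iota$ and the exterior derivative $\mathbf d$ act summand by summand.

A material is described by a smooth energy per unit mass $e(\tau,\zeta)$ on $(0,\infty)\times\mathbb V$, where $\tau$ is the specific volume. Put $P=-\partial_\tau e$ and $H=\partial_\zeta e$. We assume:

**(E)** The Hessian of $e$ is positive definite. When $\tau$ and the degree-$d$ components of $\zeta$ stay in a compact set,
$$c|\zeta|^2-C\le e\le C(1+|\zeta|^2),\qquad |P|\le C(1+|\zeta|^2),\qquad |H|\le C(1+|\zeta|).$$

The unknowns are a density $\varrho$, a velocity $u$ and a $\mathbb V$-valued field $\omega=\varrho Z$. Write $D_t=\partial_t+u\cdot\nabla$, and evaluate $P$ and $H$ at $(1/\varrho,Z)$. The equations are
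$$\begin{gathered}\partial_t\varrho+\operatorname{div}(\varrho u)=0,\qquad \partial_t\omega+\mathcal L_u\omega=0,\qquad \mathbf d\omega=0,\\ \varrho\,\xi\cdot D_tu=-\xi\cdot\nabla P+\sum_l\partial_l\langle H,\iota_\xi(dx^l\wedge\omega)\rangle\quad\text{for all }\xi\in\mathbb R^d.\end{gathered}\tag{1}$$
The force is minus the variation of $\int\varrho e\,dx$ under transport. Since $\mathcal L_u\omega=u\cdot\nabla\omega+\sum_l dx^l\wedge\iota_{\partial_lu}\omega$ and $\mathbf d\omega=0$, a solution satisfies, with $\tau=1/\varrho$,
$$\begin{gathered}D_t\tau=\tau\operatorname{div}u,\qquad D_tZ=\sum_l\iota_{\partial_lu}(dx^l\wedge Z),\\ \xi\cdot D_tu=-\tau\,\xi\cdot\nabla P+\sum_l\langle\partial_lH,\iota_\xi(dx^l\wedge Z)\rangle .\end{gathered}\tag{2}$$
System (2) is symmetric hyperbolic in the variables $(-P,H,u)$, whether or not $\omega$ is closed. For MHD it is Godunov's form [God72].

From now on we fix a smooth solution of (1) on $[0,T]$ with $\varrho>0$ and $P>0$. The condition $P>0$ does not restrict the sign of the full stress, and it is automatic in the examples of Section 4.

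### 2.2 Kernels and particle clouds

We impose the following condition on the kernel.

**(K)** The function $w\ge0$ is radial, nonincreasing, supported in the unit ball and of integral one. For some $s\ge d/2+2$,
$$c(1+|k|)^{-2s}\le\hat w(k)\le C(1+|k|)^{-2s},\qquad |k|\,|\nabla\hat w(k)|\le C\hat w(k).$$

Put $n=\lceil s\rceil$. Then $w\in C^3\cap H^{n+1}$. Moreover $\nabla w(z)=-zf(z)$, where $f\ge0$ is Lipschitz and $f(0)=-\Delta w(0)/d>0$.

**Remark 2.1.** The normalized Wendland function $\phi_{d+2,q}$ with $q\ge2$ satisfies (K) in $\mathbb R^d$, with $2s=d+2q+1$. Indeed, its radial Fourier transform $\mathcal F_{d+2}$ in dimension $d+2$ is bounded above and below by positive multiples of $(1+r)^{-d-2q-3}$ [Wen05, Theorem 10.35]. Both Fourier conditions then follow from $\mathcal F_d'(r)=-\frac r{2\pi}\mathcal F_{d+2}(r)$. For $q=2$ the profile is $(1-r)_+^7(16r^2+7r+1)$ in both dimensions.

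Let $W(x)=h^{-d}w(x/h)$ with $h<1/4$. Particle $i$, for $1\le i\le N$, has a fixed mass $m_i>0$, a position $x_i$, a velocity $v_i$ and a value $\zeta_i\in\mathbb V$. Set $\nabla W_{ij}=\nabla W(x_i-x_j)$ and
$$\rho_i=\sum_jm_jW(x_i-x_j),\qquad \tau_i=1/\rho_i,\qquad V_i=m_i\tau_i,\qquad \omega_i=\rho_i\zeta_i.$$
We write $P_i,H_i$ for the values of $P,H$ at $Y_i=(\tau_i,\zeta_i)$. Define the measures
$$\mu=\sum_im_i\delta_{x_i},\qquad \nu=\sum_iV_i\delta_{x_i},\qquad \lambda=\mu-\varrho\,dx.$$
For a measure $\beta$ let
$$\|\beta\|_W^2=\iint W(x-y)\,d\beta(x)\,d\bar\beta(y)=\sum_{k\in2\pi\mathbb Z^d}\hat w(hk)|\hat\beta(k)|^2.$$
The error of a particle state is measured by
$$\mathcal N=\|\lambda\|_W^2+\sum_im_i\big(|v_i-u(x_i)|^2+|\zeta_i-Z(x_i)|^2\big).$$

## 3 Particle approximation of frozen-in forms

### 3.1 Fluxes from the sampled exterior derivative

In flat space, the approximation of [AD25, Section 3.2] reads
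$$\mathbf d\eta(x_i)\approx\sum_jK_{ij}\wedge\big(\eta(x_j)-\eta(x_i)\big),\qquad K_{ij}=\frac{m_j\nabla W_{ij}}{\rho_i}.$$
There the masses are equal and $W$ is Gaussian.

Every term of (2) that couples the forms to the motion is built from expressions $\mathbf dg\wedge\omega=\mathbf d(g\omega)$, where $g$ is a component of $u$ or $H$. We therefore look for a **flux** $\Phi_{ij}$ such that
$$\sum_j\big(g(x_j)-g(x_i)\big)\Phi_{ij}\approx V_i\,(\mathbf dg\wedge\omega)(x_i).$$
Any flux defines a scheme, in which the transposed array gives the force:
$$\begin{aligned}\dot x_i&=v_i,\qquad m_i\dot\zeta_i=\sum_j\iota_{v_j-v_i}\Phi_{ij},\\ m_i\dot v_i\cdot\xi&=-\sum_jm_im_j\big(P_i\tau_i^2+P_j\tau_j^2\big)\,\xi\cdot\nabla W_{ij}+\sum_j\langle H_i-H_j,\iota_\xi\Phi_{ji}\rangle .\end{aligned}\tag{3}$$
The direct choice is the **standard flux**
$$\Phi_{ij}=V_iK_{ij}\wedge\omega_i=m_im_j\tau_i\,\nabla W_{ij}\wedge\zeta_i.\tag{4}$$
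The degree-$d$ components of $\zeta_i$ are constant in time, because $\Lambda^{d+1}\mathbb R^d=0$. We always take them in a fixed compact set.

Conservation is governed by the charges $Q_i=\sum_j(\Phi_{ij}-\Phi_{ji})$.

**Proposition 3.1.** *Every solution of (3) satisfies*
$$\frac d{dt}\sum_im_iv_i\cdot\xi=-\sum_i\langle H_i,\iota_\xi Q_i\rangle,\qquad \frac d{dt}\sum_im_i\zeta_i=-\sum_i\iota_{v_i}Q_i,$$
$$\frac d{dt}\sum_im_i\big(\tfrac12|v_i|^2+e(Y_i)\big)=-\sum_i\langle H_i,\iota_{v_i}Q_i\rangle .$$

**Proof.** For vectors $\xi_j$ put $\operatorname{Div}_i\xi=\sum_jK_{ij}\cdot(\xi_j-\xi_i)$. Differentiating $\rho_i$ and using the oddness of $\nabla W$ gives
$$m_i\dot\tau_i=V_i\operatorname{Div}_iv,\qquad -\sum_{i,j}m_im_j(P_i\tau_i^2+P_j\tau_j^2)\,\xi_i\cdot\nabla W_{ij}=\sum_iV_iP_i\operatorname{Div}_i\xi.\tag{5}$$
For $\eta_j\in\mathbb V$, exchanging $i$ and $j$ gives
$$\sum_{i,j}\langle\eta_i,\iota_{\xi_j-\xi_i}\Phi_{ij}\rangle+\sum_{i,j}\langle\eta_i-\eta_j,\iota_{\xi_i}\Phi_{ji}\rangle=-\sum_i\langle\eta_i,\iota_{\xi_i}Q_i\rangle.\tag{6}$$
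Take $(\eta_i,\xi_i)$ equal to $(H_i,\xi)$, then $(\text{constant},v_i)$, then $(H_i,v_i)$. ∎

### 3.2 The Hodge-projected flux

Define edge weights and antisymmetric edge values by
$$c_{ij}=V_iV_j\,h^{-d-2}f\Big(\frac{x_i-x_j}h\Big),\qquad \alpha_{ij}=(x_j-x_i)\wedge\frac{\omega_i+\omega_j}2.$$
Thus $c_{ij}\alpha_{ij}=\frac12V_iV_j\nabla W_{ij}\wedge(\omega_i+\omega_j)$ is an antisymmetric version of (4). Write $(\delta\phi)_{ij}=\phi_j-\phi_i$. The **projected flux** is
$$\Phi_{ij}=c_{ij}(\alpha-\delta\phi)_{ij},\qquad\text{where}\qquad\sum_jc_{ij}(\phi_j-\phi_i)=\sum_jc_{ij}\alpha_{ij}.\tag{7}$$
Equivalently, $\delta\phi$ is the exact part of $\alpha$ in the Hodge decomposition for the product $\langle\alpha,\alpha'\rangle_c=\sum_{i,j}c_{ij}\langle\alpha_{ij},\alpha'_{ij}\rangle$. We denote the corresponding norm by $|\cdot|_c$.

We use (7) on the open set of states whose graph $\{c_{ij}>0\}$ is connected. There $\phi$ exists and is unique up to a constant, and $\Phi$ is locally Lipschitz in the state.

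The projected flux is antisymmetric and has zero row sums, so $Q_i=0$. By Proposition 3.1, the scheme conserves momentum, energy and $\sum_i m_i\zeta_i$. It is Galilean invariant, since the forces and the equation for $\zeta_i$ involve only differences of positions and velocities.

> **Algorithm 1: evaluation of the projected scheme**
>
> 1. Find the pairs at distance less than $h$, and compute $\rho_i$, $P_i$, $H_i$.
> 2. Assemble $c_{ij}$ and $\alpha_{ij}$.
> 3. Solve the sparse system in (7). All components share one matrix.
> 4. Return the right-hand sides of (3).

### 3.3 Convergence

Assume (E) and (K). The constants below are independent of $h$, $N$ and the masses.

**Theorem 3.1.** *There are $h_0,c_0,C>0$ with the following property. If $h\le h_0$ and $\mathcal N(0)\le c_0h^d$, then (3) with the projected flux has a unique solution on $[0,T]$. It conserves mass, momentum, energy and $\sum_im_i\zeta_i$, and*
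$$\mathcal N(t)+\sum_im_i|\rho_i-\varrho(t,x_i)|^2\le C\big(\mathcal N(0)+h^4\big),\qquad 0\le t\le T.\tag{8}$$
*If $(\varrho,u,\omega)$ is constant, the solution exists for all $t\ge0$ and $\mathcal N(t)\le C\mathcal N(0)$.*

**Theorem 3.2.** *There are $h_0,c_0,C>0$ with the following property. Suppose that $h\le h_0$, that initially $v_i=u(0,x_i)$ and $\zeta_i=Z(0,x_i)$, and that $\mathcal N(0)\le c_0h^{d+2}$. Then (3) with the standard flux has a unique solution on $[0,T]$, and (8) holds.*

Since (8) bounds squared errors, both schemes are of second order in $h$.

## 4 Examples

### 4.1 Ideal magnetohydrodynamics

Take the $(d-1)$-form $\iota_B\mathrm{vol}$ and the $d$-form $\varrho S\,\mathrm{vol}$, where $S$ is the entropy. With $b=B/\varrho$, let
$$e=e_0(\tau,S)+\frac{|b|^2}{2\tau}.$$
Here $e_0$ has positive definite Hessian and $p=-\partial_\tau e_0>0$. An example is the ideal gas $e_0=\exp(S)\,\tau^{1-\gamma}/(\gamma-1)$ with $\gamma>1$.

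Then (E) holds, the magnetic component of $H$ is $B$, and $P=p+|B|^2/2>0$. System (1) is ideal MHD. No condition on $|B|^2/p$ appears.

The projected scheme reads
$$\Phi_{ij}=c_{ij}\big[\tfrac12(B_i+B_j)\cdot(x_j-x_i)-\phi_j+\phi_i\big],\qquad \frac d{dt}(V_iB_i)=\sum_j(v_i+v_j)\Phi_{ij},$$
$$m_i\dot v_i=-\sum_jm_im_j\Big(\frac{P_i}{\rho_i^2}+\frac{P_j}{\rho_j^2}\Big)\nabla W_{ij}+\sum_j(B_i+B_j)\Phi_{ij}.$$
All exchanges are antisymmetric and take place between neighbors. The total flux $\Phi$ out of any set of particles is zero.

With the standard flux, the acceleration due to magnetic tension is
$$\sum_jm_j\Big(\frac{B_i\otimes B_i}{\rho_i^2}+\frac{B_j\otimes B_j}{\rho_j^2}\Big)\nabla W_{ij}-B_i\sum_jm_j\Big(\frac{B_i}{\rho_i^2}+\frac{B_j}{\rho_j^2}\Big)\cdot\nabla W_{ij}.$$
This is the conservative force with the correction of [BOT01].

### 4.2 Elastic solids

Let $d=3$, let $X^1,X^2,X^3$ be material coordinates, and put $\varrho=\det\nabla X$. The forms $1$, $\mathbf dX^a$ and $\mathbf dX^a\wedge\mathbf dX^b$ are closed and frozen in. After division by $\varrho$, they give $J=\det F$, $\operatorname{cof}F$ and the deformation gradient $F$.

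The theorems therefore apply to
$$e=\mathcal W(F,\operatorname{cof}F,J)-p_0\log\tau,\qquad p_0>0,$$
whenever $\mathcal W$ is smooth and its Hessian lies between two positive multiples of the identity. This includes $a_1|F|^2+a_2|\operatorname{cof}F|^2+a_3J^2-p_0\log J$ with $a_1,a_2,a_3>0$. Here $P=p_0\varrho>0$, while the full stress may be arbitrarily tensile. The scheme uses only the current neighbors of each particle.

### 4.3 Initial data

Take $v_i=u(0,x_i)$ and $\zeta_i=Z(0,x_i)$, so that $\mathcal N(0)=\|\lambda\|_W^2$.

*Lattices.* Place the particles on a cubic lattice of spacing $\Delta\le h$, with $m_i=\Delta^d\varrho(0,x_i)$. Lemma A.3 gives
$$\mathcal N(0)\le C\sum_{k\in2\pi\mathbb Z^d\setminus\{0\}}\hat w(hk/\Delta)\le C(\Delta/h)^{2s}.$$
If $\Delta\asymp h^{1+2/s}$, Theorem 3.1 gives errors $O(h^2)$ with $O(N^{2/(s+2)})$ neighbors per particle.

*Random samples.* For independent samples from the initial mass distribution, with equal masses, $\mathbb E\,\mathcal N(0)\le C/(Nh^d)$. By Markov's inequality, Theorem 3.1 applies with probability tending to one if $Nh^{2d}\to\infty$. The same holds for Theorem 3.2 if $Nh^{2d+2}\to\infty$.

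## 5 The role of the global solve

Consider a sequence of clouds approximating unit density. Let $m_i\dot b_i=\mathcal G_i(v,b)$ be an induction law defined for all particle values $(v_j,b_j)$. For smooth fields, write $\mathcal G_i(u,B)$ for its value at $v_j=u(x_j)$ and $b_j=B(x_j)$.

**Proposition 5.1.** *The following properties cannot all hold.*

1. *$\mathcal G_i$ depends only on particles within distance $R_N$ of $x_i$, where $R_N\to0$.*
2. *$\mathcal G_i$ is unchanged when a constant is added to all velocities.*
3. *$\sum_i\mathcal G_i=0$.*
4. *$\sum_ig(x_i)\mathcal G_i(u,B)\to\int g\,(B\cdot\nabla)u\,dx$ for all smooth $g,u$ and all constant $B$.*

**Proof.** Take $u=\varphi(x^1)e_1$, where $\varphi'$ is supported in two disjoint closed arcs $I_1,I_2$ and $\int_{I_1}\varphi'=1$. Choose cutoffs $g_1(x^1),g_2(x^1)$ with disjoint supports, equal to one near $I_1,I_2$ respectively.

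Put $D_i(B)=\mathcal G_i(u,B)-\mathcal G_i(0,B)$. By properties 1 and 2, $D_i(B)=0$ unless $x_i^1$ is within $R_N$ of $I_1\cup I_2$. For large $N$, properties 1 and 3 give
$$0=\sum_iD_i(g_1e_1)=\sum_ig_1(x_i)D_i(e_1)+\sum_ig_2(x_i)D_i(0).$$
By property 4, the right-hand side tends to $e_1$, a contradiction. ∎

The proposition does not exclude local schemes that carry additional unknowns, restrict the admissible states, or give up conservation of $\sum_im_ib_i$.

## 6 Conclusions and future directions

Exact conservation and convergence are compatible in smoothed particle MHD at every field strength. The obstruction in the standard scheme is the charge $Q_i$, and a Hodge projection removes it without loss of accuracy.

The results concern smooth periodic flows, continuous time and a constant smoothing length. Condition (K) excludes the Gaussian and the cubic spline, and we have not verified it for the lower-degree Wendland functions $\phi_{d,q}$. Shocks, boundaries, adaptive smoothing lengths and numerical tests of the projected scheme remain to be studied.

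## Appendix A. Estimates on particle clouds

In the appendices, $(\varrho,u,Z)$ denotes a **reference flow**. This is a triple of smooth fields that satisfies the continuity equation exactly and differs from the fixed solution by $O(h^2)$ in every $C^k$ norm. The quantities $\lambda$ and $\mathcal N$ refer to the reference flow in use. Smooth functions are understood to have bounds independent of $h$, and $h$ is small.

The first lemma expresses the effect of dividing by the kernel density. It holds for every cloud, with constant one.

**Lemma A.1.** *For numbers $g_i$ and any measure $\beta$,*
$$\Big\|\sum_ig_iV_i\delta_{x_i}\Big\|_W^2\le\sum_iV_ig_i^2,\qquad \|W*\beta\|_{L^2(\nu)}\le\|\beta\|_W.$$

**Proof.** Since $W\ge0$ is even,
$$\sum_{i,j}m_im_jW(x_i-x_j)\frac{g_ig_j}{\rho_i\rho_j}\le\sum_{i,j}m_im_jW(x_i-x_j)\frac{g_i^2}{\rho_i^2}=\sum_iV_ig_i^2.$$
The second inequality follows by duality. ∎

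Put $\|g\|_n^2=\sum_{|\gamma|\le n}h^{2|\gamma|}\|\partial^\gamma g\|_{L^2}^2$. The lower bound on $\hat w$ gives
$$\Big|\int g\,d\beta\Big|\le C\|g\|_n\|\beta\|_W.\tag{9}$$
For a kernel $L$, write $L\beta(x)=\int L(x,y)\,d\beta(y)$. We say that $L$ has **size** $M(x)$ if $L(x,\cdot)$ is supported in $U(x,h)$ and $\|L(x,\cdot)\|_n\le h^{-d/2}M(x)$.

Thus $W(x-y)$ has size $C$, and $\nabla W(x-y)$ has size $C/h$. A smooth factor changes the size by at most a constant factor. A factor $g(y)-g(x)$ with $g$ smooth gains a power of $h$.

**Lemma A.2.** *If $L$ has size $M$, then $|L\beta(x)|\le Ch^{-d/2}M(x)\|\beta\|_W$. If moreover $\pi\ge0$ is a measure with $\pi(U(x,h))\le Ch^d$ for all $x$, then*
$$\Big|\int g\,L\beta\,d\pi\Big|\le C\|gM\|_{L^2(\pi)}\|\beta\|_W.$$
*In particular, $\|L\beta\|_{L^2(\pi)}\le CM\|\beta\|_W$ when $M$ is constant.*

**Proof.** The first claim is (9). For the second, let $\psi(y)=\int g(x)L(x,y)\,d\pi(x)$. By Cauchy–Schwarz,
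$$|\partial^\gamma\psi(y)|^2\le Ch^d\int g(x)^2|\partial_y^\gamma L(x,y)|^2d\pi(x).$$
Integrating in $y$ gives $\|\psi\|_n\le C\|gM\|_{L^2(\pi)}$. Now apply (9). ∎

For the reference velocity, define $G(x,y)=(u(y)-u(x))\cdot\nabla W(x-y)$. This kernel has size $C$.

**Lemma A.3.** *For smooth $g$ we have $\|g\beta\|_W\le C\|\beta\|_W$. Moreover,*
$$\Big|\iint L\,d\beta\,d\beta'\Big|\le C\|\beta\|_W\|\beta'\|_W$$
*for $L=G$ and for $L=h^{-1}(g(x)-g(y))W(x-y)$.*

**Proof.** By (K), $\hat w(hk+hk')\le C(1+|k|)^{2s}\hat w(hk')$. Hence multiplication by $\exp(\mathrm ik\cdot x)$ has norm at most $C(1+|k|)^s$. Expanding $g$ in a Fourier series proves the first claim.

By Taylor's formula with integral remainder, each $L$ is a finite sum of terms $A(x,y)h^{-d}\psi((x-y)/h)$. Here $A$ is smooth on $\mathbb T^d\times\mathbb T^d$, and $\psi$ is $z_l\partial_{l'}w$ or $z_lw$. In both cases (K) gives $|\hat\psi|\le C\hat w$. For $A=1$ the bound follows from Parseval's identity. For general $A$, expand $A$ in a double Fourier series and use the multiplier bound above. ∎

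Fix $r_0<1/2$ such that $f\ge f(0)/2$ on $U(0,2r_0)$. Fix a smooth $\chi\ge0$ of integral one supported in $U(0,r_0)$, and put $\chi_h=h^{-d}\chi(\cdot/h)$. A cloud is **regular** if $\|\lambda\|_W^2\le\kappa h^d$, where $\kappa$ is the constant of the next lemma.

**Lemma A.4.** *There is $\kappa>0$ such that every regular cloud satisfies*
$$c\le W*\mu\le C,\qquad \chi_h*\nu\ge c,\qquad (\mu+\nu)(U(x,2h))\le Ch^d.$$
*In particular $V_i\asymp m_i$. The graph $\{c_{ij}>0\}$ is connected, and $\sum_jc_{ij}|x_i-x_j|^2\le CV_i$.*

**Proof.** By Lemma A.2, $|W*\lambda|+|\chi_h*\lambda|\le C\sqrt\kappa$. For small $\kappa$, both $W*\mu$ and $\chi_h*\mu$ therefore lie between $\frac12\min\varrho$ and $2\max\varrho$. The stated bounds follow, since $w$ is positive near the origin.

The balls $U(x_j,r_0h)$ cover the torus. Two of them can meet only if the corresponding weight is positive, so the graph is connected. ∎

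For the rest of this appendix, the reference flow is the exact solution and the cloud is regular. Put $\varepsilon^2=\mathcal N+h^4$ and $\sigma=\nu-dx$.

We have $\rho_i-\varrho(x_i)=(W*\lambda)(x_i)+O(h^2)$ and
$$\sigma=\frac\lambda\varrho+\sum_i\Big(1-\frac{\rho_i}{\varrho(x_i)}\Big)V_i\delta_{x_i}.$$
Lemmas A.1, A.3 and A.4 therefore give
$$\sum_iV_i\big(|\rho_i-\varrho(x_i)|^2+|\omega_i-\omega(x_i)|^2\big)+\|\sigma\|_W^2\le C\varepsilon^2.\tag{10}$$
Define
$$A(x,y)=\nabla W(x-y)\wedge\frac{\omega(x)+\omega(y)}2,\qquad \bar\alpha_{ij}=(x_j-x_i)\wedge\frac{\omega(x_i)+\omega(x_j)}2,$$
so that $c_{ij}\bar\alpha_{ij}=V_iV_jA(x_i,x_j)$. The next lemma is the central estimate. It shows that the flux of a closed form is almost orthogonal to every gradient on the graph.

**Lemma A.5.** *For all vertex values $\phi_i$,*
$$|\langle\bar\alpha,\delta\phi\rangle_c|\le C\|\sigma\|_W\,|\delta\phi|_c.$$

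**Proof.** The kernel $A$ is antisymmetric and has size $C/h$. Since $\omega$ is closed,
$$\int A(x,y)\,dy=\tfrac12\,\mathbf d(W*\omega)(x)=0.\tag{11}$$

*Step 1: interpolation.* Let $\psi_j(x)=V_j\chi_h(x-x_j)/(\chi_h*\nu)(x)$. These functions form a partition of unity, with $|\partial^\gamma\psi_j|\le CV_jh^{-d-|\gamma|}$. Put $\tilde\phi=\sum_j\phi_j\psi_j$ and $\vartheta_i=\phi_i-\tilde\phi(x_i)$.

If $|x_j-x_l|\le2r_0h$, then $c_{jl}\ge cV_jV_lh^{-d-2}$. Jensen's inequality therefore gives
$$\sum_iV_i|\vartheta_i|^2\le\sum_{i,j}V_i\psi_j(x_i)|\phi_i-\phi_j|^2\le Ch^2|\delta\phi|_c^2.\tag{12}$$
For $|\gamma|\ge1$ we have $\partial^\gamma\tilde\phi=\sum_{j,l}(\phi_j-\phi_l)\,\psi_l\,\partial^\gamma\psi_j$. Define
$$M(x)^2=h^{-d}\sum_{x_j\in U(x,2h)}\sum_lc_{jl}|\phi_j-\phi_l|^2.$$
Cauchy–Schwarz and Lemma A.4 give, for $1\le|\gamma|\le n$,
$$\sup_{U(x,h)}|\partial^\gamma\tilde\phi|\le Ch^{1-|\gamma|}M(x),\qquad \int M^2\,(d\nu+dx)\le C|\delta\phi|_c^2.\tag{13}$$

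*Step 2: the rough part.* By antisymmetry and (11),
$$\langle\bar\alpha,\delta\vartheta\rangle_c=-2\sum_iV_i\langle\vartheta_i,A\sigma(x_i)\rangle.$$
Lemma A.2 gives $\|A\sigma\|_{L^2(\nu)}\le Ch^{-1}\|\sigma\|_W$. With (12), this is the required bound for $\vartheta$.

*Step 3: the smooth part.* The kernel $L(x,y)=\langle A(x,y),\tilde\phi(y)-\tilde\phi(x)\rangle$ is symmetric. It has size $CM(x)$ by (13), and $\iint L\,dx\,dy=0$ by (11). Therefore
$$\langle\bar\alpha,\delta\tilde\phi\rangle_c=\iint L\,d\nu\,d\nu=\int L\sigma\,(d\nu+dx).$$
Lemma A.2 and (13) bound this by $C\|\sigma\|_W|\delta\phi|_c$. ∎

**Lemma A.6.** *For smooth $g$, the projected flux satisfies*
$$\sum_im_i\Big|\frac1{m_i}\sum_j\big(g(x_j)-g(x_i)\big)\Phi_{ij}-(\mathbf dg\wedge Z)(x_i)\Big|^2\le C\varepsilon^2.$$

**Proof.** Lemma A.4 and (10) give $|\alpha-\bar\alpha|_c\le C\varepsilon$. For the solution $\phi$ of (7), Lemma A.5 then gives
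$$|\delta\phi|_c^2=\langle\alpha,\delta\phi\rangle_c\le C\varepsilon|\delta\phi|_c.$$
Thus $\Phi_{ij}=c_{ij}(\bar\alpha_{ij}+\alpha'_{ij})$ with $|\alpha'|_c\le C\varepsilon$. The part $\alpha'$ contributes $O(\varepsilon^2)$, because
$$\Big|\sum_j(g(x_j)-g(x_i))c_{ij}\alpha'_{ij}\Big|^2\le CV_i\sum_jc_{ij}|\alpha'_{ij}|^2.$$

The part $\bar\alpha$, divided by $m_i$, equals $\tau_iL\nu(x_i)$, where $L=(g(y)-g(x))A(x,y)$ has size $C$. Lemma A.2 gives $\|L\sigma\|_{L^2(\nu)}\le C\varepsilon$.

Finally, substitute $y=x-hz$ in $\int L(x,y)\,dy$. The result is a smooth even function of $h$. Its value at $h=0$ is $\mathbf dg\wedge\omega$, since $-\int z_l\partial_{l'}w\,dz=\delta_{ll'}$. It therefore equals $\mathbf dg\wedge\omega+O(h^2)$. By (10), we may replace $\tau_i\omega(x_i)$ by $Z(x_i)$. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 The relative energy

Take any reference flow and a regular cloud. Define
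$$\varrho_h=W*\varrho,\qquad \bar\tau=1/\varrho_h,\qquad \bar Y=(\bar\tau,Z),\qquad \bar P=P(\bar Y),\qquad \bar H=H(\bar Y),$$
$$a=\bar P\bar\tau^2\ge c,\qquad \ell=W*(a\varrho)-a\varrho_h,\qquad r=W*\lambda.$$
A subscript $i$ on a reference field denotes its value at $x_i$. Note that $\rho_i=\varrho_h(x_i)+r(x_i)$. The continuum version of the pressure acceleration in (3) is $-\Gamma$, where
$$\Gamma=\nabla W*(a\varrho)+a\nabla\varrho_h=\bar\tau\nabla\bar P+\nabla\ell.\tag{14}$$

Put $e(Y|\bar Y)=e(Y)-e(\bar Y)-De(\bar Y)(Y-\bar Y)$. For $Y=Y_i$ and $\bar Y=\bar Y_i$ we have
$$\begin{gathered}e(Y|\bar Y)\asymp|Y-\bar Y|^2,\qquad |H(Y)-H(\bar Y)|\le C|Y-\bar Y|,\\ |De(Y)-De(\bar Y)-D^2e(\bar Y)(Y-\bar Y)|\le C|Y-\bar Y|^2.\end{gathered}\tag{15}$$
For bounded $\zeta$ these follow from Taylor's formula and the positivity of the Hessian. For large $\zeta$ they follow from the growth bounds in (E). Lemma A.1 also gives $\sum_im_i|Y_i-\bar Y_i|^2\le C\mathcal N$.

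With $\xi_i=v_i-u_i$, define
$$\mathcal E=\sum_im_i\big(\tfrac12|\xi_i|^2+e(Y_i|\bar Y_i)\big)+\mathcal V,\qquad \mathcal V=\int ar\,d\lambda-\int ar^2\,d\nu.$$
At each particle, $\tau_i=\bar\tau-\bar\tau^2r+\bar\tau^2r^2\tau_i$. Multiplying by $m_i\bar P_i$ and summing gives a second expression:
$$\mathcal V=\int a\varrho_h\varrho\,dx-\int\ell\,d\lambda-\sum_im_i\bar P_i\tau_i.\tag{16}$$

**Lemma B.1.** *On regular clouds, $\mathcal E\asymp\mathcal N$.*

**Proof.** Put $X_1=\|\sqrt a\,\lambda\|_W^2$ and $X_2=\int ar^2d\nu$. Lemma A.3 gives $X_1\asymp\|\lambda\|_W^2$ and $\int ar\,d\lambda=(1+O(h))X_1$.

The kernel $(\sqrt{a(x)}-\sqrt{a(y)})W(x-y)$ has size $Ch$. Lemmas A.2 and A.1 therefore give
$$X_2^{1/2}\le\|W*(\sqrt a\,\lambda)\|_{L^2(\nu)}+Ch\|\lambda\|_W\le(1+Ch)X_1^{1/2}.$$
Since $|\tau_i-\bar\tau_i|\asymp|r(x_i)|$, there is $\theta\in(0,1)$, independent of $h$, with
$$\sum_im_ie(Y_i|\bar Y_i)\ge c\sum_im_i|\zeta_i-Z_i|^2+\theta X_2.$$
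Moreover,
$$\theta X_2+\mathcal V\ge(1-Ch)X_1-(1-\theta)X_2\ge(\theta-C'h)X_1.$$
This proves the lower bound for small $h$. The upper bound follows from (15) and the same estimates. ∎

For any flux, define the residuals
$$R_i^\zeta=\frac1{m_i}\sum_j\iota_{u_j-u_i}\Phi_{ij}-(D_tZ)_i,$$
$$R_i^v\cdot\xi=\frac1{m_i}\sum_j\langle\bar H_i-\bar H_j,\iota_\xi\Phi_{ji}\rangle-\xi\cdot(D_tu+\Gamma)_i,$$
and put $\mathcal R=\sum_im_i(|R_i^\zeta|^2+|R_i^v|^2)$.

**Lemma B.2.** *Along a solution of (3), while the cloud is regular,*
$$\dot{\mathcal E}\le C\Big(1+\max_i\frac{|Q_i|}{m_i}\Big)\mathcal N+C\mathcal R.$$

**Proof.** Put $\eta_i=H_i-\bar H_i$, so that $\sum_im_i|\eta_i|^2\le C\mathcal N$. The derivative of a reference field along particle $i$ is $D_t+\xi_i\cdot\nabla$.

*Kinetic part.* By (3) and (5),
$$\frac d{dt}\sum_i\frac{m_i}2|\xi_i|^2=\sum_iV_iP_i\operatorname{Div}_i\xi+\sum_{i,j}\langle\eta_i-\eta_j,\iota_{\xi_i}\Phi_{ji}\rangle+\sum_im_i\xi_i\cdot(R_i^v+\Gamma_i)+O(\mathcal N).\tag{17}$$

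*Internal part.* By (15),
$$\frac d{dt}e(Y_i|\bar Y_i)=\big(De(Y_i)-De(\bar Y_i)\big)\big(\dot Y_i-(D_t\bar Y)_i\big)+O\big(|Y_i-\bar Y_i|^2+|\xi_i|^2\big).$$
The continuity equation gives $D_t\varrho_h=-G\varrho$. Hence
$$\dot\tau_i-(D_t\bar\tau)_i=\tau_i\operatorname{Div}_i\xi+q_i,\qquad q_i=\tau_i^2\,G\mu(x_i)-\bar\tau_i^2\,G\varrho(x_i).$$
The function $G\mu$ is bounded by Lemma A.4, so $|q_i|\le C$. Lemmas A.1 and A.2 give $\sum_im_iq_i^2\le C\mathcal N$. Since $|P_i-\bar P_i|\le C(|Y_i-\bar Y_i|+|Y_i-\bar Y_i|^2)$, the terms containing $q_i$ sum to $O(\mathcal N)$. Thus
$$\frac d{dt}\sum_im_ie(Y_i|\bar Y_i)=-\sum_iV_i(P_i-\bar P_i)\operatorname{Div}_i\xi+\sum_{i,j}\langle\eta_i,\iota_{\xi_j-\xi_i}\Phi_{ij}\rangle+\sum_im_i\langle\eta_i,R_i^\zeta\rangle+O(\mathcal N).\tag{18}$$

*Volume part.* Regard $\mathcal V$ as a function of $t,x_1,\dots,x_N$. Let $\mathcal V'$ be its derivative when each particle moves with velocity $u_i$. Under that motion, both $\mu$ and $\lambda$ are transported by $u$, and $D_tr=-G\lambda$. The definition of $\mathcal V$ gives
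$$\mathcal V'=\int(rD_ta-a\,G\lambda)\,d\lambda-\int\Big(r^2D_ta-2ar\,G\lambda+ar^2\frac{G\mu}{W*\mu}\Big)d\nu.$$
The first integral is $O(\mathcal N)$ by Lemma A.3. The second is $O(\mathcal N)$ by Lemmas A.1, A.2 and A.4.

We compute the derivative in the remaining direction $\xi$ from (16). Using (14),
$$\begin{aligned}\dot{\mathcal V}&=\mathcal V'-\sum_iV_i\bar P_i\operatorname{Div}_i\xi-\sum_im_i\xi_i\cdot(\tau_i\nabla\bar P+\nabla\ell)(x_i)\\&=-\sum_iV_i\bar P_i\operatorname{Div}_i\xi-\sum_im_i\xi_i\cdot\Gamma_i+O(\mathcal N).\end{aligned}\tag{19}$$

Add (17), (18) and (19). The terms containing $\operatorname{Div}_i\xi$ and $\Gamma_i$ cancel, and (6) leaves
$$\dot{\mathcal E}=-\sum_i\langle\eta_i,\iota_{\xi_i}Q_i\rangle+\sum_im_i\big(\xi_i\cdot R_i^v+\langle\eta_i,R_i^\zeta\rangle\big)+O(\mathcal N).$$
The lemma follows from Cauchy–Schwarz. ∎

### B.2 Proof of Theorem 3.1

Use the exact solution as reference flow. Since $Q_i=0$, conservation follows from Proposition 3.1.

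The fields $\bar H$ and $\Gamma$ differ from the fields $H$ and $\tau\nabla P$ in (2) by $O(h^2)$ in $C^1$. Apply Lemma A.6 to the components of $u$ and $\bar H$, and use $\Phi_{ji}=-\Phi_{ij}$. Together with (2), this gives $\mathcal R\le C(\mathcal N+h^4)$.

While the cloud is regular, Lemmas B.1 and B.2 and Gronwall's inequality yield
$$\mathcal N(t)\le C_1(\mathcal N(0)+h^4)\le C_1(c_0+h)h^d,$$
where we used $d\le3$. Choose $c_0<\kappa$ and $h_0$ so that $C_1(c_0+h_0)\le\kappa/2$. Then regularity cannot be lost.

For fixed masses, the same bound controls every $v_i$ and $\zeta_i$. By Lemma A.4, the state therefore stays in a compact subset of the domain of the scheme, and the solution extends to $[0,T]$. The density term in (8) is bounded by (10).

If the solution is constant, then $\ell=0$, and (16) gives
$$\mathcal E=\sum_im_i\big(\tfrac12|v_i|^2+e(Y_i)-u\cdot v_i-\langle\bar H,\zeta_i\rangle\big)+\text{constant}.$$
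This quantity is conserved. Lemma B.1 gives $\mathcal N(t)\le C\mathcal N(0)$ with $C$ independent of $t$, and the same continuation argument applies on $[0,\infty)$. ∎

### B.3 Proof of Theorem 3.2

*Step 1: a corrected reference flow.* Replace the sums in (3) and (4) by integrals against $\varrho\,dy$. This gives the equations $D_tZ=\mathcal I_h$ and $D_tu=\mathcal J_h-\Gamma$, where
$$\mathcal I_h(x)=\bar\tau(x)\int\iota_{u(y)-u(x)}\big(\nabla W(x-y)\wedge Z(x)\big)\varrho(y)\,dy,$$
$$\xi\cdot\mathcal J_h(x)=\int\big\langle\bar H(y)-\bar H(x),\,\iota_\xi\big(\nabla W(x-y)\wedge(\bar\tau Z)(y)\big)\big\rangle\varrho(y)\,dy.$$
After the substitution $y=x-hz$, the right-hand sides are smooth even functions of $h$. At $h=0$ they reduce to those of (2). The exact solution therefore satisfies these equations up to $h^2$ times a smooth source, plus $O(h^4)$.

The linearization of (2) is symmetric hyperbolic. It thus has a smooth solution $(\varrho_1,u_1,Z_1)$ on $[0,T]$, with zero initial data, that cancels this source.

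Take as reference $u+h^2u_1$ and $Z+h^2Z_1$, together with the density obtained by transporting $\varrho(0,\cdot)$ with the corrected velocity. That density is $\varrho+h^2\varrho_1+O(h^4)$ in every $C^k$ norm. For this reference flow,
$$D_tZ=\mathcal I_h+O(h^4),\qquad D_tu+\Gamma=\mathcal J_h+O(h^4).\tag{20}$$
The value $\mathcal N(0)$ is unchanged.

*Step 2: pointwise bounds.* Put $\epsilon_i=|\xi_i|+|\zeta_i-Z_i|$, so that $\epsilon_i(0)=0$. Work on the maximal interval on which $\mathcal N\le h^{d+2}$ and $\max_i\epsilon_i\le1$. For small $h$ the cloud is regular there.

Let $\Theta(v,Y)=(1,\,v,\,P\tau^2,\,\tau\zeta,\,\tau H\otimes\zeta)$, and define
$$\mathsf m=\sum_jm_j\Theta(v_j,Y_j)\delta_{x_j},\qquad \bar{\mathsf m}=\Theta(u,\bar Y)\varrho\,dx.$$
Lemmas A.1 and A.3 give $\|\mathsf m-\bar{\mathsf m}\|_W\le C\mathcal N^{1/2}$. By Lemma A.2,
$$\|r\|_\infty+\|\nabla W*(\mathsf m-\bar{\mathsf m})\|_\infty\le Ch^{-1-d/2}\mathcal N^{1/2}\le C.$$
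The function $\nabla W*\bar{\mathsf m}$ is also bounded, because $\bar{\mathsf m}$ has a smooth density.

By (3) and (4), the quantities $\dot v_i$, $\dot\zeta_i$ and $Q_i/m_i$ are fixed smooth functions of $\big(v_i,Y_i,\nabla W*\mathsf m(x_i)\big)$. Hence $|Q_i|\le Cm_i$.

At $(u,\bar Y,\nabla W*\bar{\mathsf m})$, the first two of these functions take the values $\mathcal J_h-\Gamma$ and $\mathcal I_h$. By (20), for almost every $t$,
$$\dot\epsilon_i\le C\big(\epsilon_i+h^{-1-d/2}\mathcal N^{1/2}+h^4\big).\tag{21}$$

*Step 3: residuals.* The kernel $L=(u(y)-u(x))\otimes\nabla W(x-y)$ has size $C$, and $L\mu$ is bounded. The sum in $R_i^\zeta$ therefore differs from $\mathcal I_h(x_i)$ by at most $C|Y_i-\bar Y_i|+C|L\lambda(x_i)|$.

The sum in $R_i^v$ differs from $\mathcal J_h(x_i)$ by a kernel of size $C$ applied to the $\tau\zeta$ component of $\mathsf m-\bar{\mathsf m}$. Lemma A.2 and (20) now give $\mathcal R\le C(\mathcal N+h^8)$.

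*Step 4: conclusion.* Lemmas B.1 and B.2 yield
$$\mathcal N(t)\le C(\mathcal N(0)+h^8)\le C(c_0+h^3)h^{d+2}.$$
Then (21) gives $\max_i\epsilon_i\le C(c_0+h^3)^{1/2}$. For small $c_0$ and $h_0$, both assumptions of Step 2 are strictly improved. They therefore hold on all of $[0,T]$.

The corrected flow differs from the exact solution by $O(h^2)$. Returning to the exact solution changes $\mathcal N^{1/2}$ by $O(h^2)$, and Lemma A.1 bounds the density term. This proves (8). ∎
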